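# Cone Algorithm: Sharp Bounds on the Number of Corrections

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cone algorithm uses perceptron corrections to enclose $m$ vectors in a cone of prescribed angle $\theta$. Wan proved that its axis eventually moves toward the axis of the smallest covering cone, whose angle is $\theta_s<\theta$. Later work on margin perceptrons bounds the number of corrections for unit vectors by $O(\delta^{-1}\ln\delta^{-1})$, where $\delta=\theta-\theta_s$ and $\theta$ is a fixed acute angle. We prove that, when the vectors are presented at random, the worst-case expected number is of order $\delta^{-1}\min\{\sqrt{\ln m},\ln\delta^{-1}\}$. The upper bound extends to all lengths and initial axes, and the lower bound is attained in three dimensions. For an arbitrary order of presentation, we determine the worst-case number exactly. A convergence rate is also obtained at $\theta=\theta_s$.**

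***Index Terms*—Perceptron, covering cones, maximum margin, random presentation, worst-case analysis.**

## I. INTRODUCTION

Write $\langle\mathbf w,\mathbf y\rangle$ for the angle between two vectors. The cone $C(\mathbf w,\theta)$ consists of the vectors within angle $\theta$ of the axis $\mathbf w$. Let $Y=\{\mathbf y_1,\ldots,\mathbf y_m\}\subset R^n$ be *linearly contained*, that is, contained in an open halfspace whose boundary passes through the origin. Among the cones that cover $Y$ there is one of least angle, $C(\mathbf w_s,\theta_s)$, and $\theta_s<\pi/2$.

Given $0<\theta\le\pi/2$ and an initial axis $\mathbf w_0$, the *cone algorithm* of Wan [12] repeats the correction

$$\mathbf w_{k+1}=\mathbf w_k+\mathbf y_i,\qquad\text{where }\ \mathbf w_k^T\mathbf y_i\le\|\mathbf w_k\|\|\mathbf y_i\|\cos\theta. \tag{1}$$

We call $\mathbf y_i$ *eligible* when the inequality in (1) holds. The algorithm stops when no vector is eligible, and its cone then covers $Y$. Let $N$ be the number of corrections, and put

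$$c=\cos\theta,\quad s=\sin\theta,\quad c_s=\cos\theta_s,\quad \alpha=c_s-c,\quad \beta=\min_i\|\mathbf y_i\|,\quad\gamma=\max_i\|\mathbf y_i\|. \tag{2}$$

Wan's convergence theorem is the following.

*Theorem 1 [12]:* If $\theta_s<\theta$, there is a $K_0$ such that $\langle\mathbf w_{k+1},\mathbf w_s\rangle<\langle\mathbf w_k,\mathbf w_s\rangle$ for every correction with $k>K_0$.

This gives no bound on $N$, which Wan identified as the chief shortcoming of the method. For unit vectors, (1) is the *perceptron with a fixed margin condition*, whose finite termination was proved by Tsampouka and Shawe-Taylor [11]. The best bound known to us is due to Panagiotakopoulos and Tsampouka.

*Theorem 2 [7, Theorem 1]:* For unit vectors, $\mathbf w_0=\mathbf 0$ and $\theta_s<\theta$,

$$N\le\frac{1+e^{-1}}{2\alpha c_s}\left(4c_s(1-c)+\ln\frac{(1+e)(1-c)}{\alpha}\right). \tag{3}$$

Here we show that random presentation replaces the logarithm in (3) by $\sqrt{\ln m}$, up to an absolute constant, however small the gap $\alpha$ may be. The rule (1) is unchanged, and no assumption is made on the arrangement of the vectors. We prove a matching lower bound, find the exact worst case for arbitrary presentation, and treat the angle $\theta=\theta_s$, which Theorems 1 and 2 exclude.

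## II. THE NUMBER OF CORRECTIONS

In *random order*, vectors are drawn independently and uniformly from $Y$, and a correction is made whenever the drawn vector is eligible. Equivalently, each correction uses a uniformly chosen eligible vector. Define

$$N_0=\frac{s^2}{\alpha c_s},\qquad \Lambda=c_s^2N_0,\qquad Q=\frac1\beta\sum_{i=1}^m\|\mathbf y_i\|. \tag{4}$$

For unit vectors, $Q=m$. If $\theta<\pi/2$ is fixed and $\delta=\theta-\theta_s$ tends to zero, then $N_0\sim\delta^{-1}\tan\theta$. Below, $C_1,C_2,C_3$ are positive absolute constants.

*Theorem 3 (the termination theorem):* Let $\theta_s<\theta\le\pi/2$, and let $\mathbf w_0$ be arbitrary. In every order,

$$N\le C_1\left(\frac{\|\mathbf w_0\|}{\alpha\beta}+\frac\gamma\beta N_0\ln(2+\Lambda)\right). \tag{5}$$

In random order,

$$E[N]\le C_1\left(\frac{\|\mathbf w_0\|}{\alpha\beta}+\frac\gamma\beta N_0\sqrt{1+\ln Q}\right). \tag{6}$$

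*Theorem 4:* Let $\theta_s<\theta\le\pi/2$ and $m,\Lambda\ge C_2$. There is a set of at most $m$ unit vectors in $R^3$, with smallest covering angle $\theta_s$, on which random order from $\mathbf w_0=\mathbf 0$ gives

$$E[N]\ge C_2^{-1}N_0\min\{\sqrt{\ln m},\ \ln\Lambda\}. \tag{7}$$

Both theorems are proved in the Appendix. Together they show that, for unit vectors, a zero start and $m,\Lambda\ge C_2$, the worst-case expected number of corrections is

$$\Theta\left(N_0\min\{\sqrt{\ln m},\ \ln\Lambda\}\right), \tag{8}$$

uniformly in both angles, in $m$, and in $n\ge3$.

The square root has an informal explanation. A run of length $KN_0$ requires the axis to lag behind $\mathbf w_s$, and the lag builds up only while $\|\mathbf w_k\|$ grows by a factor $e^{\Omega(K)}$. To sustain the lag, the total violation of the constraints must halve each time $\|\mathbf w_k\|$ grows by a factor $1+O(1/K)$. About $K^2$ halvings are therefore needed, and $m$ vectors allow about $\ln m$.

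### A. Random Order Versus Arbitrary Order

When the order and the number of vectors are unrestricted, the worst case can be given exactly. Let

$$b_0=0,\qquad b_{k+1}=\sqrt{b_k^2+2cb_k+1}. \tag{9}$$

*Theorem 5:* Let $0<\theta_s<\theta\le\pi/2$, $n\ge3$ and $\mathbf w_0=\mathbf 0$. Over all orders and all finite sets of unit vectors with smallest covering angle $\theta_s$, the maximum of $N$ is
$$N^*=\min\{k\ge1:\ kc_s>b_k\cos\delta\}.$$
For fixed $\theta<\pi/2$ and $\delta\to0$,

$$N^*\sim\frac{\tan\theta}{2\delta}\ln\frac1\delta. \tag{10}$$

The proof is in the Appendix. At $\theta=\pi/2$ the theorem gives Novikoff's perceptron bound $\lfloor1/c_s^2\rfloor$ [6]. At acute angles it shows that the logarithm in (3) is necessary for arbitrary order. A remark after the proof of Theorem 4 shows that $O(\ln^2\Lambda)$ vectors already produce this logarithm. Thus (6) fails if the order is unrestricted.

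### B. The Bounds Versus Related Results

The algorithm in [7] allows vectors of any length at most $\gamma$. It corrects when $\mathbf w^T\mathbf y_i\le(1-\epsilon)\rho\|\mathbf w\|$, where $\rho$ is the maximum margin. Our proof covers this rule too. From a zero start and in random order, it gives

$$E[N]\le C_1\frac{\gamma^2}{\epsilon\rho^2}\min\left\{\sqrt{1+\ln m},\ \ln\left(2+\frac1\epsilon\right)\right\}. \tag{11}$$

For the related enclosing ball problem, farthest-point methods need $O(1/\epsilon)$ iterations [2], [8], and accelerated methods need fewer [9]. Each of their iterations examines all the data. Bauschke and Tung [1] prove finite termination of a perceptron for convex inequalities, but its subgradient correction differs from (1) when $\theta<\pi/2$. Our lower bounds concern the rule (1) only.

Several ideas in the proofs have precedents. Lemma 1 refines the length estimate of [7], which follows [6]. Inequality (17) is a cone version of a standard fact about enclosing balls [8, Lemma 2.1]. Comparison with a nearby iterate in place of the optimum is used by Shamir and Zhang [10] to analyze the last iterate of stochastic gradient descent, where a logarithmic loss is known to occur [4]. Our potential is modeled on the Moreau envelope, as used by Davis and Drusvyatskiy [3]. The new ingredient is to weight this envelope by the logarithm of the total violation.

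### C. Convergence to the Smallest Cone

At $\theta=\theta_s$ some vector is always eligible, so the algorithm never stops. Its axis nevertheless approaches $\mathbf w_s$.

*Theorem 6:* Let $\theta=\theta_s>0$. For unit vectors, $\mathbf w_0=\mathbf 0$ and random order,

$$E\left[\langle\mathbf w_k,\mathbf w_s\rangle^2\right]\le C_3\tan^2\theta_s\,\frac{\sqrt{1+\ln m}}{k},\qquad k\ge1. \tag{12}$$

The proof is in the Appendix.

## III. CONCLUSION

Wan's monotonicity theorem has been strengthened to sharp bounds on the number of corrections. For unit vectors, the worst case is determined exactly in arbitrary order and up to absolute constants in random order. In random order, the logarithm of the accuracy is capped by $\sqrt{\ln m}$.

The constants in Theorems 3 and 4 are large, and we have not optimized them. The exact dependence on $m$ for cyclic presentation remains open.

## APPENDIX

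Scale $Y$ and $\mathbf w_0$ so that $\gamma=1$. Put $\mathbf u=\mathbf w_s/\|\mathbf w_s\|$ and $\ell_i=\|\mathbf y_i\|$. The proof of Theorem 3 uses only the following properties of $Y$:

$$\|\mathbf y_i\|\le\ell_i\le1,\qquad \mathbf u^T\mathbf y_i\ge c_s\ell_i,\qquad c_s\mathbf u\in\operatorname{conv}\{\mathbf y_i/\ell_i\}. \tag{13}$$

To check the last one, let $\mathbf p$ be the point of the convex hull nearest the origin. Then $\mathbf p^T\mathbf y_i/\ell_i\ge\|\mathbf p\|^2$ for all $i$, so $c_s\ge\|\mathbf p\|$. Also $\mathbf u^T\mathbf p\ge c_s$, and hence $\mathbf p=c_s\mathbf u$.

Properties (13) also hold with $\ell_i=1$, $c_s=\rho$, and $\mathbf u$ the maximum margin direction. Taking $c=(1-\epsilon)\rho$, $\beta=1$ and $Q=m$ in the proof then gives (11).

Define
$$g_i(\mathbf w)=c\ell_i\|\mathbf w\|-\mathbf w^T\mathbf y_i,\qquad \Phi(\mathbf w)=\|\mathbf w\|-\mathbf u^T\mathbf w\ge0.$$
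The vector $\mathbf y_i$ is eligible exactly when $g_i(\mathbf w)\ge0$, and

$$\|\mathbf w+\mathbf y_i\|^2\le(\|\mathbf w\|+c\ell_i)^2+s^2\ell_i^2-2g_i(\mathbf w). \tag{14}$$

Write $r_k=\|\mathbf w_k\|$ and $\Phi_k=\Phi(\mathbf w_k)$. Let $L_k\ge\beta k$ be the sum of the $\ell_i$ over the first $k$ corrections. In Lemmas 1–3 we assume $0<c\le c_s$ and put $\sigma=s^2/c$.

*Lemma 1:* In every order,

$$c_sL_k-r_0\le\mathbf u^T\mathbf w_k\le r_k\le r_0+cL_k+\sigma\left(1+\ln(1+c^2L_k)\right). \tag{15}$$

Consequently,

$$\Phi_k+\alpha L_k\le2r_0+\sigma\left(1+\ln(1+c^2L_k)\right). \tag{16}$$

*Proof:* The first inequality follows from (13). Denote the right side of (15) by $\bar r_k$. Suppose that $r_k\le\bar r_k$, and put $\ell=L_{k+1}-L_k$. By (14) and $\bar r_k\ge\sigma+cL_k$,
$$r_{k+1}\le\sqrt{(\bar r_k+c\ell)^2+s^2\ell^2}\le\bar r_k+c\ell+\frac{s^2\ell^2}{2(\sigma+cL_{k+1})}.$$
Since $\sigma+c=1/c$ and $\ell\le\min\{1,L_{k+1}\}$, we have $\ell(1/c+cL_{k+1})\le2(\sigma+cL_{k+1})$. The last term above is therefore at most
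$$\frac{\sigma c^2\ell}{1+c^2L_{k+1}}\le\sigma\ln\frac{1+c^2L_{k+1}}{1+c^2L_k}.$$
Induction proves (15), and subtraction gives (16). □

We next construct the potential. For a unit vector $\mathbf q$, put
$$d(\mathbf q)=1-\mathbf u^T\mathbf q=\tfrac12\|\mathbf q-\mathbf u\|^2,\qquad H(\mathbf q)=\alpha\beta+\sum_{i=1}^m\max\{g_i(\mathbf q),0\}.$$
By (13), some $i$ satisfies $\mathbf q^T\mathbf y_i/\ell_i\le c_s\mathbf q^T\mathbf u$. For this index, $g_i(\mathbf q)\ge\ell_i(c_sd(\mathbf q)-\alpha)$. Hence

$$H(\mathbf q)\ge\beta c_sd(\mathbf q). \tag{17}$$

For unit vectors $\mathbf q\ne\mathbf u$, define
$$\eta=\frac1{18\sqrt{1+\ln Q}},\qquad \omega(\mathbf q)=3+4\eta^2\ln\frac{H(\mathbf q)}{\beta c_sd(\mathbf q)}\ge3,$$
$$V_{\mathbf q}(\mathbf w)=\omega(\mathbf q)\Phi(\mathbf w)+\left(\|\mathbf w\|-\mathbf q^T\mathbf w\right)-\eta d(\mathbf q)\|\mathbf w\|.$$
The potential is

$$V(\mathbf w)=\min\left\{\tfrac{25}8\Phi(\mathbf w),\ \inf_{\mathbf q\ne\mathbf u}V_{\mathbf q}(\mathbf w)\right\}. \tag{18}$$

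*Lemma 2:* We have $2\Phi\le V\le4\Phi$. Suppose that $r=\|\mathbf w\|\ge4$ and that the set $I$ of eligible indices is nonempty. Then, with $\ell_I=\sum_{i\in I}\ell_i$,

$$\sum_{i\in I}\left[V(\mathbf w+\mathbf y_i)-V(\mathbf w)\right]\le\frac{\ell_I}{r}\left(3s^2-\frac{\eta c}4\Phi(\mathbf w)\right). \tag{19}$$

*Proof:* Both $V$ and $\Phi$ vanish at $\mathbf 0$. For $\mathbf w\neq\mathbf 0$, put $\hat{\mathbf w}=\mathbf w/r$, $a=\|\hat{\mathbf w}-\mathbf u\|$ and $b=\|\hat{\mathbf w}-\mathbf q\|$. Then $\Phi(\mathbf w)=ra^2/2$. The triangle inequality and minimization over $b$ give

$$\frac2rV_{\mathbf q}(\mathbf w)\ge\omega(\mathbf q)a^2+b^2-\eta(a+b)^2\ge\left(\omega(\mathbf q)-\frac\eta{1-\eta}\right)a^2. \tag{20}$$

Since $\eta\le1/18$, it follows that $2\Phi\le V\le4\Phi$.

Now let $r\ge4$ and $i\in I$. By (14), the concavity of the square root, and $r/(r+c\ell_i)\ge4/5$,

$$\|\mathbf w+\mathbf y_i\|-r\le c\ell_i+\frac{s^2\ell_i}{2r}-\frac45g_i(\hat{\mathbf w}), \tag{21}$$

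$$\Phi(\mathbf w+\mathbf y_i)-\Phi(\mathbf w)\le\frac{s^2\ell_i}{2r}-\alpha\ell_i-\frac45g_i(\hat{\mathbf w}). \tag{22}$$

As $I$ is nonempty,

$$H(\hat{\mathbf w})\le\sum_{i\in I}\left(g_i(\hat{\mathbf w})+\alpha\ell_i\right). \tag{23}$$

We shall also use the identity $V_{\hat{\mathbf w}}(\mathbf w)=(\omega(\hat{\mathbf w})-\eta)\Phi(\mathbf w)$, valid for $\hat{\mathbf w}\ne\mathbf u$.

*Case 1:* $V(\mathbf w)=\frac{25}8\Phi(\mathbf w)$.

If $\hat{\mathbf w}\ne\mathbf u$, the identity gives $\omega(\hat{\mathbf w})\ge25/8\ge3+4\eta^2\ln Q$. Hence
$$H(\hat{\mathbf w})\ge Q\beta c_sd(\hat{\mathbf w})\ge c\,\ell_I\,\Phi(\mathbf w)/r.$$
The same bound is trivial if $\hat{\mathbf w}=\mathbf u$. By (18), (22) and (23), the left side of (19) is at most
$$\frac{25}8\cdot\frac{\ell_I}r\left(\frac{s^2}2-\frac45c\,\Phi(\mathbf w)\right),$$
which implies (19).

*Case 2:* $V(\mathbf w)<\frac{25}8\Phi(\mathbf w)$.

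Here $a>0$. By (20), every $\mathbf q$ with $V_{\mathbf q}(\mathbf w)\le\frac{25}8\Phi(\mathbf w)$ satisfies
$$b^2\le(a+b)^2/18+a^2/8,$$
which forces $b\le a/2$. These points lie in a compact set avoiding $\mathbf u$, so the infimum in (18) is attained. Fix a minimizer $\mathbf q$. Then
$$\tfrac14d(\hat{\mathbf w})\le d(\mathbf q)\le\tfrac94d(\hat{\mathbf w}),\qquad 3\le\omega(\mathbf q)\le\tfrac{25}8+\tfrac1{17}<4.$$

From $V_{\mathbf q}(\mathbf w)\le V_{\hat{\mathbf w}}(\mathbf w)$ and (20), we obtain $\omega(\mathbf q)-\omega(\hat{\mathbf w})\le\eta^2/(1-\eta)$. By the definition of $\omega$,

$$H(\mathbf q)\le\tfrac94e^{9/34}H(\hat{\mathbf w})\le3H(\hat{\mathbf w}). \tag{24}$$

Write $V_{\mathbf q}(\mathbf w)=A\|\mathbf w\|-(\omega(\mathbf q)\mathbf u+\mathbf q)^T\mathbf w$, where $A=\omega(\mathbf q)+1-\eta d(\mathbf q)$ lies in $[35/9,5]$. We have $V\le V_{\mathbf q}$ everywhere, with equality at $\mathbf w$. Hence (13) and (21) give
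$$\begin{aligned}
V(\mathbf w+\mathbf y_i)-V(\mathbf w)&\le\frac{As^2\ell_i}{2r}-\eta cd(\mathbf q)\ell_i+g_i(\mathbf q)-\frac45Ag_i(\hat{\mathbf w})-\omega(\mathbf q)\alpha\ell_i\\
&\le\frac{\ell_i}r\left(3s^2-\frac{\eta c}4\Phi(\mathbf w)\right)+g_i(\mathbf q)-3\left(g_i(\hat{\mathbf w})+\alpha\ell_i\right).
\end{aligned}$$
Sum over $I$. By (23) and (24), the last two terms contribute at most $H(\mathbf q)-3H(\hat{\mathbf w})\le0$. □

*Lemma 3:* Let $\lambda\ge\lambda_0=8/c^2+2r_0/c$. Let $\Phi^{(\lambda)}$ be the value of $\Phi_k$ at the first $k$ with $L_k\ge\lambda$, or zero if the algorithm stops before that. In random order,
$$E[\Phi^{(\lambda)}]\le16r_0+400\sigma/\eta.$$

*Proof:* For $L_k\ge\lambda_0$, inequality (15) and $\ln(1+x)\le x$ give

$$4\le cL_k/2\le r_k\le3cL_k. \tag{25}$$

Consider such a $k<N$. Put $p=\eta/48$, $V_k=V(\mathbf w_k)$ and $\ell=L_{k+1}-L_k$. Let $E_k$ denote expectation given the first $k$ corrections. By (19) and (25),
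$$E_k[V_{k+1}-V_k]\le(6\sigma-4p\Phi_k)E_k[\ell]/L_k.$$
By (22), $V_{k+1}\le4\Phi_{k+1}\le4\Phi_k+\sigma$. Since $L_k\ge8$,
$$\tfrac89pL_k^{p-1}\ell\le L_{k+1}^p-L_k^p\le pL_k^{p-1}\ell.$$
These three estimates give
$$E_k\left[L_{k+1}^pV_{k+1}-L_k^pV_k\right]\le7\sigma L_k^{p-1}E_k[\ell]\le\frac{8\sigma}pE_k\left[L_{k+1}^p-L_k^p\right].$$
Thus $L_k^p(V_k-8\sigma/p)$, stopped at $N$, is a supermartingale from the first time that $L_k\ge\lambda_0$. At that time (16) gives $\Phi_k\le4r_0+10\sigma$.

Stop also when $L_k\ge\lambda$. This stopping time is bounded, and $L_k\le\lambda+1$ up to it. Optional stopping and $2\Phi\le V\le4\Phi$ yield
$$2\lambda^pE[\Phi^{(\lambda)}]\le(\lambda+1)^p(16r_0+40\sigma+8\sigma/p),$$
which implies the lemma. □

*Theorem 3:* If $\theta_s<\theta$, then (5) holds in every order and (6) holds in random order.

*Proof:* For $c>0$ and $L\ge0$,
$$\ln(1+c^2L)\le\ln(1+2c^2\sigma/\alpha)+\alpha L/(2\sigma).$$
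Substituting in (16) gives

$$\alpha L_k\le4r_0+2\sigma\left(1+\ln(1+2cs^2/\alpha)\right). \tag{26}$$

*Case 1:* $c<c_s/2$.

Every correction is also permitted by the rule with cosine $c_s/2$. Applying (26) to that rule gives $L_k\le8r_0/\alpha+17N_0$ for every $k$ reached. Both (5) and (6) follow.

*Case 2:* $c\ge c_s/2$.

Now $\sigma/\alpha\le2N_0$ and $cs^2/\alpha\le\Lambda$, so (26) gives (5).

For (6), take $\lambda=\lambda_0+2\sigma/\alpha$. Once $L_k\ge\lambda$, inequalities (22) and (25) show that a correction by $\mathbf y_i$ decreases $\Phi$ by at least $\alpha\ell_i/2$. Therefore
$$\beta N\le L_N\le\lambda+1+2\Phi^{(\lambda)}/\alpha.$$
Since $\alpha\le\min\{c,1-c\}\le2cs^2$, we have $1/c\le1/\alpha$ and $1\le1/c^2\le2\sigma/\alpha$. Thus $\lambda+1\le(2r_0+20\sigma)/\alpha$. Lemma 3 now gives
$$\beta E[N]\le(34r_0+20\sigma+800\sigma/\eta)/\alpha.$$
Undoing the scaling proves (6). □

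*Theorem 4:* If $m$ and $\Lambda$ are large enough, some set of at most $m$ unit vectors in $R^3$, with smallest covering angle $\theta_s$, satisfies (7).

*Proof:* Let $K$ be the largest integer such that $\Lambda\ge e^{3K}$ and $m\ge2^{J+1}$, where $J=1000K^2$. We may assume that $K$ exceeds any required absolute constant. It suffices to prove $E[N]\ge KN_0/192$.

Put $t=\sin\theta_s$ and $\zeta=\alpha c_s/t^2$. From $\alpha/c_s\le1/\Lambda$ and $s^2-t^2=\alpha(c+c_s)\le2s^2/\Lambda$, we obtain
$$c\ge0.9c_s,\qquad \zeta\le2/N_0\le2c_s^2e^{-3K}.$$
Define
$$\xi=\frac1{1000K},\qquad \mu_j=\sqrt\zeta\,(e^{j\xi}-1)\quad(0\le j\le J),\qquad \bar\mu=\mu_J\le\sqrt2\,e^{-K/2}.$$
For $0\le j<J$, choose a set $M_j$ of $2^j$ numbers in $[\mu_j,\mu_{j+1})$, with $M_0=\{0\}$. *Class $j$* of $Y$ consists of the vectors
$$\left(c_s,\ t\mu,\ \pm t\sqrt{1-\mu^2}\right),\qquad\mu\in M_j.$$
There are fewer than $2^{J+1}$ vectors in all, and $\sqrt{1-\mu^2}\ge0.9$ for each. Every vector makes angle $\theta_s$ with $\mathbf u=(1,0,0)$. The two vectors of class 0 have midpoint $c_s\mathbf u$, so the smallest covering angle is $\theta_s$.

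Write $\mathbf w_k=(c_sk,tx_k,tz_k)$. The sequence $x_k$ is nondecreasing, and $x_k\le\bar\mu k$. For $k\ge1$, put
$$F_k=\frac{x_k^2+z_k^2}{2k},\qquad h_k=\frac{cr_k-c_s^2k}{t^2}.$$
The vector with parameters $(\mu,\pm)$ is eligible exactly when
$$G_k^\pm(\mu)=h_k-\mu x_k\mp\sqrt{1-\mu^2}\,z_k\ge0.$$
Let $G_k$ be this value for the vector chosen. Expanding $x_{k+1}^2+z_{k+1}^2$ gives

$$F_{k+1}-F_k=\frac{\frac12+h_k-F_k-G_k}{k+1}. \tag{27}$$

We have $r_k=c_sk\sqrt{1+2v}$ with $v=t^2F_k/(c_s^2k)$. The inequalities $1+v-v^2/2\le\sqrt{1+2v}\le1+v$ give

$$F_k-\zeta k-\frac{F_k}\Lambda-\frac{F_k^2}{2c_s^2k}\le h_k\le F_k. \tag{28}$$

Moreover, $h_k\ge0$ is equivalent to $F_k\ge\zeta k\,c_s(c+c_s)/(2c^2)$. When $h_k\ge0$, a vector of class 0 is eligible. Hence

$$x_k\ge2\sqrt\zeta\,k\ \Longrightarrow\ F_k\ge2\zeta k\ \Longrightarrow\ h_k\ge0\ \Longrightarrow\ N>k. \tag{29}$$

*Step 1: Bounds valid for every run.* Let $\bar k=\lceil K/\zeta\rceil$ and $\tau=\min\{N,\bar k\}$.

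A correction whose third coordinate has the sign of $z_k\ne0$ requires $0.9|z_k|\le h_k\le F_k$. Any other correction gives $|z_{k+1}|\le\max\{|z_k|,1\}$. Thus, with an empty maximum read as zero,
$$|z_k|\le1+\max_{1\le j<k}F_j/0.9.$$
For $k\le k_*=\lfloor\bar\mu^{-2}\rfloor$, the bounds $x_k\le\bar\mu k$ and $|z_k|\le k$ give $F_k\le(1+|z_k|)/2$. By induction, $F_k\le3$ in this range. Afterwards, (27) and (28) give $F_k\le3+\frac12\ln(k/k_*)$. Since $\bar k/k_*\le4Ke^{2K}$,

$$F_k\le2K,\qquad|z_k|\le3K,\qquad x_k\sqrt\zeta\le3K\qquad(1\le k\le\tau). \tag{30}$$

*Step 2: Upward drift.* Put $X=6K/\bar\mu$. We claim that

$$E_k[F_{k+1}-F_k]\ge\frac1{4(k+1)}-\zeta\qquad\text{if }k<\tau\text{ and }x_k\ge X. \tag{31}$$

Fix a sign for which some vector is eligible. By (30), the derivative of $G_k^\pm$ on $[0,\bar\mu]$ lies in $[-2x_k,0)$. Also, $G_k^\pm(\mu)\ge0$ implies $\mu x_k\le5K$, so $G_k^\pm(\bar\mu)<0$. Thus $G_k^\pm$ has a unique zero, lying in some interval $[\mu_i,\mu_{i+1})$. For $j\le i$,
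$$x_k(\mu_{j+1}-\mu_j)=(e^\xi-1)\,x_k(\mu_j+\sqrt\zeta)\le2\xi\cdot8K=0.016.$$
An eligible vector of this sign in class $j$ therefore has $G_k^\pm\le0.032(i+1-j)$.

For this sign, all vectors of the classes $j<i$ are eligible, and none of the classes $j>i$ are. Since $\sum_{j<i}2^j(i+1-j)\le3\sum_{j<i}2^j$, the mean of $i+1-j$ over the eligible vectors is at most 3. This holds for either sign, so $E_k[G_k]\le0.1$.

Finally, $k\ge X/\bar\mu\ge\bar\mu^{-2}\ge e^K/(2c_s^2)$. The last two terms on the left of (28) thus have total size at most $2Ke^{-3K}+4K^2e^{-K}\le0.1$. Substitution in (27) proves (31).

*Step 3: Reaching $X$.* Let $\tau_0$ be the first $k$ with $x_k\ge X$, or infinity if there is none. We show that the event $\mathcal A=\{\tau_0+1\le62X^2\}$ has probability at least $1/4$.

Put $D=(e^K-1)/(60K)$, so that $2\sqrt\zeta=1/(5DX)$ and $D\le X^2$. Let $j_1$ be the largest index with $\mu_{j_1+1}\le1/(4X)$. Then
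$$\mu_{j_1}\ge\frac{e^{-2\xi}}{4X}-\sqrt\zeta\ge\frac1{5X}.$$
Call a correction *good* if its class is at least $j_1$. A good correction increases $x_k$ by at least $1/(5X)$.

Let $\tau'$ be the first $k\ge1$ with $x_k\ge X$ or $x_k<k/(5DX)$. By (29), $\tau'\le N$, and $h_k\ge0$ for $1\le k<\tau'$. Suppose that $|z_k|\ge0.4$ at such a time. The $2^{j_1}$ vectors of class $j_1$ with sign opposite to $z_k$ then satisfy $G_k^\pm\ge-0.25+0.36>0$. The lower classes contain fewer than $2^{j_1+1}$ vectors, so the next correction is good with probability at least $1/3$. Since $|z_{k+1}-z_k|\ge0.9$, the condition $|z_k|\ge0.4$ holds at one of any two consecutive times.

Call $l\ge1$ a *success* if $\tau'<2l$, or if one of the corrections numbered $2l-1$ and $2l$ is good. Given the history up to time $2l-2$, a success has probability at least $1/3$. The number of successes among $1,\ldots,l$ therefore stochastically dominates a binomial variable with parameters $l$ and $1/3$. By Hoeffding's inequality [5], it is below $l/4$ with probability at most $e^{-l/72}$.

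The first correction is uniform on $Y$, so it is good with probability at least $1/2$. Hence, with probability at least
$$\frac12-\sum_{l\ge D/3}e^{-l/72}\ge\frac14,$$
the first correction is good and, for every $l\ge D/3$, at least $l/4$ of $1,\ldots,l$ are successes.

On this event, $x_k\ge1/(5X)$ for all $k\ge1$. For $D<k\le\tau'$, taking $l=\lfloor k/2\rfloor\ge k/3$ gives $x_k\ge k/(60X)$. Thus $x_k\ge k/(5DX)$ for all $k\le\tau'$, and so $\tau'=\tau_0$. Since $x_{\tau_0-1}<X$, we also have $\tau_0-1\le\max\{D,60X^2\}$. Therefore $\mathcal A$ occurs.

*Step 4: Counting the corrections.* On $\mathcal A$, (29) shows that the run continues beyond time
$$\frac X{2\sqrt\zeta}=5DX^2=\frac{3K}{\zeta(e^K-1)}\le\bar k.$$
Consequently, on $\mathcal A$,
$$\sum_{k=\tau_0}^{\tau-1}\frac1{k+1}\ge\ln\frac{5D}{62}\ge\frac K2.$$
The event $\mathcal A$ is determined at time $\tau_0$. Applying optional stopping to (31) between $\tau_0$ and $\tau$ on this event gives
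$$E[F_\tau+\zeta\tau]\ge\frac14\cdot\frac K2\cdot P(\mathcal A)\ge\frac K{32}.$$
On the other hand, $F_\tau\le2\zeta\tau$. This follows from (29) if $\tau=N$, and from (30) if $\tau=\bar k$. Hence
$$E[N]\ge E[\tau]\ge\frac K{96\zeta}\ge\frac{KN_0}{192}.\qquad\square$$

*Remark:* The proof remains valid if $M_j$ consists of $2^j$ copies of $\mu_j$. There are then only $2000K^2$ distinct vectors, and at least one order of presentation makes $KN_0/192$ or more corrections. Thus, for large $m$ and $\Lambda$, arbitrary order can require $\Omega(N_0\min\{\sqrt m,\ln\Lambda\})$ corrections on at most $m$ vectors.

*Theorem 5:* For unit vectors and a zero start, the maximum of $N$ is $N^*$, and (10) holds.

*Proof:* From (9),

$$b_{k+1}-b_k=c+\frac{s^2}{b_{k+1}+b_k+c}. \tag{32}$$

Since $b_k\to\infty$, we have $b_k/k\to c$, so $N^*$ is finite.

In every run, $r_k\le b_k$ and $\mathbf u^T\mathbf w_k\ge kc_s$. If the run reaches $k=N^*$, then $\langle\mathbf w_k,\mathbf u\rangle<\delta$. By the triangle inequality for angles, every $\mathbf y_i$ is then at an angle less than $\theta$ from $\mathbf w_k$, and the algorithm stops.

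For the converse, choose vectors successively from the circle of unit vectors in $R^3$ at angle $\theta_s$ from $\mathbf u$. The first is arbitrary. Suppose that $1\le k<N^*$, $r_k=b_k$ and $\mathbf u^T\mathbf w_k=kc_s$. The angle $\phi=\langle\mathbf w_k,\mathbf u\rangle$ is at least $\delta$ by the definition of $N^*$, and at most $\theta_s$ because $r_k\le k$. The angles from $\mathbf w_k$ to the points of the circle fill the interval $[\theta_s-\phi,\theta_s+\phi]$, which contains $\theta$. Choose a point at angle exactly $\theta$. It is eligible and gives $r_{k+1}=b_{k+1}$.

This produces $N^*$ corrections. Let $Y$ consist of the chosen points and the point of the circle opposite the first. Its smallest covering angle is $\theta_s$.

For fixed $\theta<\pi/2$, summing (32) gives $b_k-ck\sim\frac{s^2}{2c}\ln k$. Since $c_s/\cos\delta=c+s\tan\delta$, the number $N^*$ is the least $k$ with $(b_k-ck)/k<s\tan\delta$. It tends to infinity as $\delta\to0$. Comparing the two sides at $N^*-1$ and $N^*$ gives $N^*/\ln N^*\sim\tan\theta/(2\delta)$, which implies (10). □

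*Theorem 6:* For unit vectors, a zero start and $\theta=\theta_s>0$, random order satisfies (12).

*Proof:* Here $L_k=k$, $r_k\ge ck$ and $Q=m$. If $k\ge8/c^2$, Lemma 3 with $\lambda=k$ gives $E[\Phi_k]\le400\sigma/\eta$. Otherwise, (16) gives $\Phi_k\le9\sigma$. Since $\phi^2\le5(1-\cos\phi)$ on $[0,\pi]$,
$$\langle\mathbf w_k,\mathbf u\rangle^2\le\frac{5\Phi_k}{ck}.$$
Take expectations and use $\sigma/c=\tan^2\theta_s$. □
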